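# Alignment Kernels with Dependent Insertions

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair hidden Markov model gives a probability to each pair of sequences. Watkins proved that this probability is a dot-product of non-negative feature vectors when, among other conditions, the insertions into the two sequences are independent. The standard models of sequence alignment do not satisfy this hypothesis, and their gap scores are not even positive semidefinite.

This paper reaches the same conclusion without independence. The model may have any number of states, and its insertions may be dependent in any symmetric way, provided that the dependent part is rare enough to satisfy an explicit inequality. For an infinite family of models the inequality is also necessary.

For models with one match state and gaps in one sequence at a time, a necessary and sufficient condition for a kernel is found, for any finite-state distribution of gap lengths. For the standard three-state model it becomes a closed-form threshold on the probability of opening a gap.

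## 1 Introduction: Alignment Probabilities as Kernel Functions

Support-vector machines, kernel regression and related methods need only a table of dot-products between cases. When the cases are sequences, a natural candidate for this table is the joint probability $p(a,b)$ defined by a pair hidden Markov model (PHMM), since it allows for insertions and can be computed by dynamic programming. One must then show that $p$ really is a dot-product.

[Wat99] gives sufficient conditions for something stronger: that $p$ is *conditionally symmetrically independent* (CSI), meaning a countable mixture of distributions under which the two sequences are independent and identically distributed. The model must be symmetric, its match states must have CSI emissions, and between consecutive matches the insertions into the two sequences must be independent.

The last condition is restrictive. In the three-state model of [DEKM98], an insertion into one sequence rules out an adjacent insertion into the other.

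Later constructions do not settle such models. The convolution theorem of [Hau99] allows any gap score that is itself a kernel, but this gap score is not one. The alignment kernels of [SVUA04] and [AMW25] score a gap by a product of two factors, which is independence again. [SK08] requires a transitive system of alignments, whereas two one-sided gaps can compose to a two-sided gap. [CHM04] shows that a transducer composed with its inverse is a kernel, but the factor must first be found. For time warping, which has no insertion states, a sufficient condition is given in [CVBM07], and a converse due to Tanaka is reported in [CJ26].

The idea used here is that a gap need not be a kernel by itself. It can borrow the missing diagonal weight from runs of matches that could have occurred in its place. Section 4 uses this to extend Watkins' theorem to dependent insertions. Sections 5 and 6 give converses, which show that the extension is sharp and determine when the three-state model is a kernel.

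## 2 Building Kernels on Sequences

Let $\mathcal B$ be a finite alphabet, and let $\emptyset$ denote the empty sequence. For real functions $\xi,\eta$ of a finite sequence, write $(\xi\otimes\eta)(a,b)=\xi(a)\eta(b)$.

**Definition 1** *A function $U$ of two sequences is a* kernel *if it is a pointwise convergent countable sum $\sum_n\xi_n\otimes\xi_n$. It is* CSI *if the features $\xi_n$ can be chosen non-negative.*

A function is a kernel exactly when its finite principal submatrices are positive semidefinite. For probability distributions, CSI has the meaning given in [Wat99]. Many arguments below apply to both notions, so the word *valid* will stand for either "a kernel" or "CSI", read the same way throughout a statement.

### 2.1 Convolution

Products of functions will always be convolutions:

$$(\xi\eta)(a)=\sum_{a=a'a''}\xi(a')\eta(a''),\qquad (UV)(a,b)=\sum_{a=a'a'',\ b=b'b''}U(a',b')V(a'',b'').$$

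The units are the indicator $\iota$ of $\emptyset$, and $1=\iota\otimes\iota$. Numbers are identified with multiples of $1$, and distributions on symbols with functions supported on sequences of length one.

If the entries of a square matrix $U$ of functions vanish at $(\emptyset,\emptyset)$, then $(1-U)^{-1}=\sum_nU^n$, and this sum is finite at each pair of sequences. A matrix is called valid if each entry is valid.

The first lemma is essentially that of [Hau99].

**Lemma 1** *Validity is preserved by pointwise convergent non-negative combinations, by products, and by $U\mapsto(1-U)^{-1}$.*

**Proof** For sums, pool the features. For products, use $(\xi\otimes\xi)(\eta\otimes\eta)=\xi\eta\otimes\xi\eta$. The series involved converge absolutely by the Cauchy–Schwarz inequality. ∎

### 2.2 Regrouping

Let $G,\Lambda,k$ be square matrices of functions, with $k$ vanishing at $(\emptyset,\emptyset)$, and put

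$$H=(1-\Lambda k)^{-1}(G-\Lambda).$$

Then $1-Gk=(1-\Lambda k)(1-Hk)$, so that

$$(1-Gk)^{-1}=(1-Hk)^{-1}(1-\Lambda k)^{-1}.\tag{1}$$

This standard identity is useful because $H$ may be valid when $G$ is not.

### 2.3 Covering

**Definition 2** *A valid function $U$* covers *a function $u$ if*

$$U=\sum_n\xi_n\otimes\xi_n,\qquad u=\sum_n\theta_n\xi_n,\qquad\sum_n\theta_n^2=1.$$

*Zero features are allowed. In the CSI reading, all $\xi_n$ and $\theta_n$ must be non-negative.*

**Lemma 2**

1. *If $U$ covers $u$ and $V$ is valid, then $U+V$ covers $tu$ for $0\le t\le1$.*
2. *A valid probability distribution on $\mathcal B\times\mathcal B$ covers its marginal.*
3. *If $U_1,\dots,U_M$ cover $u$ and $w_m\ge0$, then $\sum w_mU_m$ covers $(\sum w_m)^{1/2}u$.*
4. *If $U$ covers $u$ and $V$ covers $v$, then $UV$ covers $uv$, and $U+V+u\otimes v+v\otimes u$ is valid.*

**Proof** For 1, multiply each $\theta_n$ by $t$, give the features of $V$ coefficient $0$, and add a zero feature with coefficient $\sqrt{1-t^2}$. For 2, take $\theta_n=\sum_a\xi_n(a)$.

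For 3, we may suppose that $W=\sum w_m>0$. Multiply the features of $U_m$ by $\sqrt{w_m}$ and their coefficients by $\sqrt{w_m/W}$.

For 4, let $V$ have features $\xi'_m$ and coefficients $\theta'_m$. The first claim uses features $\xi_n\xi'_m$ with coefficients $\theta_n\theta'_m$. The second uses features $\theta'_m\xi_n+\theta_n\xi'_m$. ∎

The last construction extends the factorisation of diagonally dominant matrices in [Kay87] and in section 2.3 of [Wat99].

## 3 Pair Hidden Markov Models and their Gaps

A PHMM is a finite Markov chain that begins in START, never returns there, and stops in END. Neither of these states emits anything. Each other state is of one of three kinds:

- ◇ a *match state* $s$ emits a symbol for each sequence, with joint distribution $k_s$;
- ◇ an *insertion state* emits a symbol for one specified sequence;
- ◇ a *silent state* emits nothing.

Let $\mathcal S^{AB}$ consist of START, END and the match states. A *gap* is the part of a realisation between consecutive visits to $\mathcal S^{AB}$. For $s,t\in\mathcal S^{AB}$, the *gap function* $G_{st}(a,b)$ is the probability that the gap after $s$ inserts $a$ into the first sequence, inserts $b$ into the second, and ends at $t$.

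The START column and the END row of $G$ are zero. Let $k$ be the diagonal matrix of the $k_s$, with zeros for START and END. Summing over the match states visited gives

$$p=\left[(1-Gk)^{-1}G\right]_{\mathrm{START},\mathrm{END}}.\tag{2}$$

An *insertion product* of length $i$ is a product $q_1\cdots q_i$ of emission distributions of insertion states. The product of length $0$ is $\iota$. Every $G_{st}$ is a non-negative combination of terms $u\otimes v$, where $u$ and $v$ are insertion products.

If insertions are independent, $G_{st}$ is a multiple of a product of two distributions. If it is also symmetric, the two distributions are equal and $G_{st}$ is CSI. Watkins' theorem then follows from (2) and Lemma 1.

Symmetry must be understood gap by gap, in that theorem as well as here. Consider a model that chooses fairly between two mirror-image routes, each with one insertion and its own match state. Its distribution $p$ is symmetric, but it produces only the lengths $(2,1)$ and $(1,2)$, so it is not a kernel.

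Now suppose that a gap can insert a non-empty sequence $a$, but never inserts on both sides. Then $G_{st}(a,a)=0<G_{st}(a,\emptyset)$. Such a gap function is not a kernel, however rare the insertion may be.

## 4 CSI PHMMs with Dependent Insertions

Suppose that every $k_s$ is valid. Fix $c\ge0$ such that every match emission $k_s$ covers $\sqrt c\,q$ for the emission distribution $q$ of every insertion state. Lemma 2 supplies the following choices.

- ◇ $c=0$ is always possible.
- ◇ $c=1$ is possible if the insertion states emit from the common marginal of the $k_s$.
- ◇ $c=\eta$ is possible, for arbitrary insertion distributions, if each $k_s-\eta I$ is valid. Here $I$ is the identity matrix on $\mathcal B$, which covers $q/\|q\|_2$ and hence $q$.

**Definition 3** *A PHMM has the* weakly dependent insertion property *if $G=C+A+D$, each term having zero START column and END row, and there are numbers $d_t(i,j)\ge0$ and $R>0$ for which the following hold.*

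1. *$C$ is valid, and $A$ is a matrix of non-negative numbers.*
2. *Each $D_{st}$ is symmetric, and is a non-negative combination of terms $u\otimes v$, with $u,v$ insertion products. The coefficients of the terms with lengths $(i,j)$ add up to at most*
$$d_t(i,j)\sqrt{c^{\,i+j}\,(A^{i+1})_{st}\,(A^{j+1})_{st}}.\tag{3}$$
3. *The numbers $d_t$ satisfy*
$$\sum_{i,j}d_t(i,j)R^{i+j}\le\begin{cases}1-R^{-2}&\text{if } t\text{ is a match state,}\\ 1&\text{if } t=\mathrm{END}.\end{cases}\tag{4}$$

One may think of $C$ as the independent insertions, $A$ as the transitions without insertions, and $D$ as the dependent insertions. Expression (3) compares a gap of lengths $(i,j)$ with the runs of $i$ and of $j$ matches that join the same two states.

**Proposition 1** *Let $\mathcal H$ be a PHMM such that:*

1. *Every match state has a CSI emission distribution.*
2. *$\mathcal H$ has the weakly dependent insertion property, in the CSI reading.*

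*Then $p$ is CSI. The same holds with "kernel" in place of "CSI" throughout.*

Watkins' theorem, and its extension by [Hau99], are contained in the case $A=D=0$, $d_t=0$, $R=1$.

**Proof**

First, runs of matches are added to $D$ until it becomes valid. Then the regrouping (1) is used to show that the model can afford what was added.

Put $\kappa=R^{-2}Ak$. Fix $s$ and $t\ne\mathrm{START}$, and write $m_i=\sqrt{c^i(A^{i+1})_{st}}$. The function

$$(\kappa^iA)_{st}=R^{-2i}\sum_{s_1,\dots,s_i}A_{ss_1}A_{s_1s_2}\cdots A_{s_it}\;k_{s_1}\cdots k_{s_i}$$

is a sum over match states, and its coefficients add up to $R^{-2i}(A^{i+1})_{st}$. By parts 4 and 3 of Lemma 2, it covers $R^{-i}m_iu$ for every insertion product $u$ of length $i$. By part 4 again, if $u$ and $v$ have lengths $i$ and $j$, then

$$R^{i+j}(\kappa^iA+\kappa^jA)_{st}+m_im_j\,(u\otimes v+v\otimes u)\tag{5}$$

is valid.

Let $D^{ij}$ be the part of $D_{st}$ with lengths $(i,j)$. Its coefficients add up to at most $d_t(i,j)m_im_j$. Therefore

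$$d_t(i,j)R^{i+j}(\kappa^iA+\kappa^jA)_{st}+D^{ij}+(D^{ij})^T$$

is a non-negative combination of functions (5) and of the valid function $(\kappa^iA+\kappa^jA)_{st}$. Sum over $i,j$ and halve. As $D_{st}$ is symmetric, this shows that

$$V_{st}=D_{st}+\tfrac12\sum_{i,j}d_t(i,j)R^{i+j}(\kappa^iA+\kappa^jA)_{st}\tag{6}$$

is valid. The sum converges pointwise by (4), since $\kappa^iA$ is supported on pairs of sequences of length $i$.

Now let $\Lambda_{st}=R^{-2}A_{st}$ if $t$ is a match state, and $\Lambda_{st}=0$ otherwise. Then $\Lambda k=\kappa$. Let $\nu_t\ge0$ be the right side of (4) minus the left side. By (6), column $t$ of $G-\Lambda$ is

$$C_{\cdot t}+V_{\cdot t}+\nu_tA_{\cdot t}+\tfrac12\sum_{i,j}d_t(i,j)R^{i+j}\left[(1-\kappa^i)+(1-\kappa^j)\right]A_{\cdot t}.$$

Multiply on the left by $(1-\kappa)^{-1}$. The first three terms remain valid. The last becomes valid, because

$$(1-\kappa)^{-1}(1-\kappa^i)=1+\kappa+\dots+\kappa^{i-1}.$$

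Hence $H=(1-\kappa)^{-1}(G-\Lambda)$ is valid. By (1),

$$(1-Gk)^{-1}G=(1-Hk)^{-1}\left(H+(1-\kappa)^{-1}\Lambda\right),$$

and Lemma 1 and (2) complete the proof. ∎

Dividing by $1-\kappa$ to remove negative coefficients is a device familiar from power series of Golod–Shafarevich type [GS64].

The following special case is easy to check. It assumes nothing about the dependence between insertions.

**Corollary 1** *Let every $k_s$ be CSI, let $c>0$ be as above in the CSI reading, and let every $G_{st}$ be symmetric. Put $A_{st}=G_{st}(\emptyset,\emptyset)$. Suppose there are positive constants $m,\rho,\delta,\epsilon$ such that, for all $s\ne\mathrm{END}$ and $t\ne\mathrm{START}$:*

1. *$(A^{i+1})_{st}\ge m\rho^i$ for all $i\ge0$.*
2. *The probability that the gap after $s$ has lengths $(i,j)\ne(0,0)$ and ends at $t$ is at most $\delta\epsilon^{i+j}$.*

*If $\lambda=\epsilon/\sqrt{c\rho}<1$ and $\delta\le m(1-\lambda)(1-\sqrt\lambda)^2$, then $p$ is CSI.*

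**Proof** Take $C=0$, $d_t(i,j)=(\delta/m)\lambda^{i+j}$ and $R=\lambda^{-1/2}$. The sum in (4) is $(\delta/m)(1-\sqrt\lambda)^{-2}\le1-\lambda=1-R^{-2}$. ∎

One bound on $\delta$ thus serves for sequences of all lengths, although long alignments contain many gaps.

If all these $A_{st}$ are positive, $\rho$ may be taken to be the Perron eigenvalue of $A$ restricted to the match states. When $c=1$, the requirement $\epsilon^2<\rho$ is then the best possible, whatever the transitions between match states.

To see this, allow insertions only between START and END, with probability $\delta\epsilon^n$ for each of the lengths $(n,0)$ and $(0,n)$, $n\geq1$. Take this probability from $A_{\mathrm{START},\mathrm{END}}$. The joint distribution $P$ of the two lengths has $P_{0n}=P_{n0}=\delta\epsilon^n$, no other off-diagonal entries, and $P_{nn}=O(\rho^n)$. If $p$ is a kernel, so is $P$, and a Schur complement gives $\sum_{n\ge1}P_{0n}^2/P_{nn}\le P_{00}$. When $\epsilon^2\ge\rho$ this fails for every $\delta>0$.

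## 5 PHMMs with One-sided Gaps

For the usual architecture of alignment models, the kernels can be identified exactly.

**Definition 4** *A PHMM is* one-sided *if:*

1. *It has one match state, and START has the same transition probabilities as that state.*
2. *All insertion states emit from one distribution $q$, and the match emission $k$ is not $q\otimes q$.*
3. *Its gap functions are symmetric, and no gap inserts into both sequences.*
4. *Empty gaps to the match state and to END both have positive probability.*

There may be any number of insertion states. Put $X=q\otimes\iota$ and $Y=\iota\otimes q$; these commute, and $XY=q\otimes q$. The gap functions leading to the match state and to END, and the joint distribution, are

$$G=F(X)+F(Y),\qquad G_E=E(X)+E(Y),\qquad p=(1-Gk)^{-1}G_E.$$

Here $F$ and $E$ are rational functions with non-negative Taylor coefficients, and $F(0),E(0)>0$. On single symbols $p=4F(0)E(0)k$, so $p$ can be valid only if $k$ is.

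Suppose then that $k$ is a kernel. From now on, $c$ is the largest number for which $k'=k-c\,q\otimes q$ is a kernel. Thus $k$ covers $\sqrt c\,q$ in the kernel reading. If $q$ is the marginal of $k$, then $c=1$: Lemma 2 and Cauchy–Schwarz give $c\ge1$, and summing the entries of $k'$ gives $c\le1$.

For complex $z$ other than the poles of $F$, put

$$h(z)=2c\,|z|^2\operatorname{Re}F(z),$$

and let $\Omega$ be the connected component of $\{z:h(z)<1\}$ that contains $0$.

**Proposition 2** *Let $\mathcal H$ be a one-sided PHMM whose match emission is a kernel. Then $p$ is a kernel if and only if $\operatorname{Re}F\ge0$ and $\operatorname{Re}E\ge0$ at all points of $\Omega$ where they are defined.*

**Proof**

There are four steps. The first reduces the question to two power series, and the second proves necessity. The third maps $\Omega$ conformally onto a disc, and the fourth uses this map to choose $\Lambda$ in (1).

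*Reduction.* A power series in $x,y$ is a function of two sequences over a one-letter alphabet, so section 2 applies to it. Put

$$g=F(x)+F(y),\qquad g_E=E(x)+E(y),\qquad L=\frac{g}{1-cxyg},\qquad L_E=\frac{g_E}{1-cxyg}.$$

Since $1-Gk=(1-cXYG)(1-L(X,Y)k')$,

$$p=\sum_{n\ge0}\left(L(X,Y)\,k'\right)^nL_E(X,Y).\tag{7}$$

If $L$ and $L_E$ are kernels, substituting $q$ for the variable in their features shows that $L(X,Y)$ and $L_E(X,Y)$ are kernels. Then so is $p$.

For the converse, write $U[u,v]=\sum_{a,b}u(a)U(a,b)v(b)$. By maximality of $c$, the vector $q$ is not in the range of the matrix $k'$. So $k'$ has a null vector $w$ with $q\cdot w=1$. Also $k'\ne0$, since otherwise $k=q\otimes q$. So there is a vector $v$ with $k'[v,v]=1$, and by subtracting a multiple of $w$ we may arrange that $q\cdot v=0$.

Test (7) against products of $w$ and $v$. A term vanishes if $w$ meets a factor $k'$, or if $v$ meets $X$ or $Y$. Hence

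$$p[w^i,w^j]=(L_E)_{ij},\qquad p[w^iv,w^jv]=2E(0)L_{ij}.$$

It follows that $p$ is a kernel exactly when $L$ and $L_E$ are.

*Necessity.* This step is the continuation argument of [Cal53]. Let $\Psi$ be $L$ or $L_E$, and suppose that it is a kernel. Remove the poles of $E$ from $\Omega$, which leaves a connected set. For $z$ in this set, let $M_z$ be the matrix of Taylor coefficients of $\Psi$ at $(z,\bar z)$.

The set of $z$ for which $M_z$ is Hermitian positive semidefinite contains $0$ and is relatively closed. It is also open. Indeed, for small $\zeta$,

$$M_{z+\zeta}(m,n)=\sum_{i\ge m,\ j\ge n}\binom im\zeta^{i-m}\,M_z(i,j)\,\binom jn\bar\zeta^{\,j-n}$$

converges absolutely, and each truncation to $i,j\le N$ is positive semidefinite if $M_z$ is.

So $\Psi(z,\bar z)=M_z(0,0)\ge0$ throughout. These values are $2\operatorname{Re}F/(1-h)$ and $2\operatorname{Re}E/(1-h)$. The stated conditions follow, by continuity for $F$ at the removed points.

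*The conformal map.* Assume the conditions from now on. If $c=0$, they hold at all but finitely many points of the plane. Then $F$ and $E$ are constant, and $L$ and $L_E$ are kernels.

Let $c>0$. By the minimum principle $\operatorname{Re}F>0$ on $\Omega$. Also $E$ has no pole in $\Omega$, since its real part would take negative values nearby. For $(\sigma,\omega)$ in the convex set

$$\mathbb H=\{(\sigma,\omega)\in\mathbb C^2:|\omega|^2<2\operatorname{Re}\sigma\},$$

consider the equation

$$\sqrt c\,z\,(F(z)+\sigma)=\omega.\tag{8}$$

On $\Omega$ we have $|F+\sigma|^2\ge4\operatorname{Re}F\operatorname{Re}\sigma$ and $|F+\sigma|\ge\operatorname{Re}\sigma$. So every solution in $\Omega$ satisfies

$$h(z)\le\frac{|\omega|^2}{2\operatorname{Re}\sigma}<1,\qquad|z|\le\frac{|\omega|}{\sqrt c\operatorname{Re}\sigma}.$$

As $(\sigma,\omega)$ ranges over a compact subset of $\mathbb H$, equation (8) also keeps the solutions away from the poles of $F$. They therefore stay in a compact subset of $\Omega$. By Rouché's theorem their number, with multiplicity, is constant on $\mathbb H$.

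When $\omega=0$, the only solution is the simple root $z=0$. Thus (8) always has a unique solution $\pi(\sigma,\omega)\in\Omega$, and $\pi$ is holomorphic by the implicit function theorem.

For $z\in\Omega$, the point $(\overline{F(z)},\,2\sqrt c\,z\operatorname{Re}F(z))$ lies in $\mathbb H$, and

$$\pi\left(\overline{F(z)},\,2\sqrt c\,z\operatorname{Re}F(z)\right)=z.\tag{9}$$

The identity map of $\Omega$ factors continuously through a convex set, so $\Omega$ is simply connected. It is not the whole plane, for then $F$ would be constant and $\Omega$ would be a disc.

Let $\phi$ be the Riemann map of $\Omega$ onto the unit disc with $\phi(0)=0$ and $\phi'(0)>0$. Its Taylor coefficients are real, because $\Omega$ is symmetric under conjugation. Schwarz's lemma in the variable $\omega$ gives $|\phi(\pi(\sigma,\omega))|^2\le|\omega|^2/(2\operatorname{Re}\sigma)$. With (9), this becomes $|\phi|^2\le h$. So $\ell(z)=\phi(z)/(\sqrt c\,z)$ satisfies

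$$|\ell|^2\le2\operatorname{Re}F\quad\text{on }\Omega.\tag{10}$$

*Sufficiency.* We use a standard fact about kernels of the type studied in [dBR66]. If $f$ and $l$ are holomorphic in the unit disc, have real coefficients, and satisfy $|l|^2\le2\operatorname{Re}f$, then

$$\frac{f(x)+f(y)-l(x)l(y)}{1-xy}\tag{11}$$

is a kernel.

To prove this, we may dilate the variable in $f$ and $l$ and pass to a limit, so suppose both are holomorphic on the closed disc. The coefficient matrix of (11) is that of $T_f+T_f^*-T_lT_l^*$, where $T_f$ is multiplication by $f$ on the Hardy space. As $T_l^*\psi$ is a projection of $\bar l\psi$, the quadratic form at $\psi$ is at least the mean of $(2\operatorname{Re}f-|l|^2)|\psi|^2$ over the circle. This is non-negative.

Apply (11) to the pairs $(F,\ell)$, $(F,0)$ and $(E,0)$, each composed with $\phi^{-1}$, and substitute $\phi$ into the features. With $\Lambda=\ell(x)\ell(y)$, so that $cxy\Lambda=\phi(x)\phi(y)$, this shows that

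$$H=\frac{g-\Lambda}{1-cxy\Lambda},\qquad\frac{g}{1-cxy\Lambda},\qquad\frac{g_E}{1-cxy\Lambda}$$

are kernels. By (1), $L$ and $L_E$ are the last two multiplied by $(1-cxyH)^{-1}$, so they are kernels too. ∎

The region $\Omega$ is a component of a semi-algebraic subset of the plane. For rational parameters the criterion can therefore be decided by cylindrical algebraic decomposition [BPR06].

Proposition 2 also shows that the constants in (4) cannot be improved.

**Corollary 2** *Let $\mathcal H$ be one-sided, let $k$ be CSI with marginal $q$, and let every non-empty gap have odd length. Then the following are equivalent: $p$ is a kernel; $p$ is CSI; $\mathcal H$ has the weakly dependent insertion property in the CSI reading.*

**Proof** By Proposition 1, it is enough to derive the last statement from the first. Write $F=\alpha/2+f$ and $E=\alpha'/2+e$, with $f$ and $e$ odd. Let $(-r,0]$ be the longest such interval in $\Omega$. Proposition 2 gives $2f\le\alpha$ and $2e\le\alpha'$ on $[0,r)$.

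By Pringsheim's theorem, a rational series with non-negative coefficients has a pole at its radius of convergence, if that is finite. So both series converge on $[0,r)$. Now $r$ is finite, as otherwise $f=0$ and $\Omega$ is a disc. By monotone convergence the series converge at $r$, with the same bounds. Hence $-r$ is not a pole, and $h(-r)=r^2(\alpha-2f(r))=1$.

In Definition 3 take $c=1$, $C=0$, $A_{st}=G_{st}(\emptyset,\emptyset)$ and $R=r\sqrt\alpha$, with equality in (3). The two sums in (4) are $2f(r)/\alpha=1-R^{-2}$ and $2e(r)/\alpha'\le1$. ∎

In general, "kernel" cannot be replaced by "CSI" in Proposition 2, even when $k$ is CSI with marginal $q$. Take $F=\alpha/2$, and take $E$ proportional to $\gamma/2+\alpha z^2+\alpha^{3/2}z^3$. Then $p$ is a kernel exactly when $\gamma+2\cos2t+2\cos3t\ge0$ for all $t$. This holds for some $\gamma<4$, since the cosines never both equal $-1$.

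After diagonal scaling, the joint distribution of the lengths has $\gamma$ on the diagonal, $1$ at distances $2$ and $3$ from it, and $0$ elsewhere. If $p$ is CSI, so is this matrix. As in [DJL94], each non-negative feature then has at most two non-zero entries, because no three integers have all their differences in $\{2,3\}$. The off-diagonal sum of every principal block is thus at most its trace, which forces $\gamma\ge4$.

## 6 The Three-State PHMM

The model of [DEKM98] has a match state and one insertion state for each sequence. Its transitions are as follows.

- ◇ From START or the match state, each insertion state is entered with probability $\delta$, and the match state with probability $\alpha=1-2\delta-\tau$.
- ◇ An insertion state repeats with probability $\epsilon$, and passes to the match state with probability $1-\epsilon-\tau$.
- ◇ Each of these states passes to END with probability $\tau$.

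All these probabilities are taken to be positive, and both insertion states emit from $q$. With $\beta=\delta(1-\epsilon-\tau)$ and $Z=\sum_{n\ge1}\epsilon^{n-1}(X^n+Y^n)$,

$$G=\alpha+\beta Z,\qquad G_E=\tau(1+\delta Z).$$

Consider the inequalities

$$\mu^2\le c\left(\alpha-\frac{2\beta}{\mu+\epsilon}\right),\qquad2\delta\le\mu+\epsilon.\tag{12}$$

**Proposition 3** *In the three-state PHMM, let $k\ne q\otimes q$ be a kernel.*

1. *$p$ is a kernel if and only if (12) holds for some $\mu\ge\epsilon$.*
2. *If $k$ is CSI with marginal $q$, and (12) holds for some $\mu>\epsilon$, then $p$ is CSI.*
3. *If $k$ is CSI with marginal $q$, and $2\delta\le\epsilon$, then $p$ is a kernel if and only if*
$$\delta\le\frac{\epsilon\,(1-\tau-\epsilon^2)}{1+\epsilon-\tau},\tag{13}$$
*and $p$ is CSI whenever this inequality is strict.*

**Proof**

For sufficiency, the features will describe two sequences that copy prefixes of a common hidden block. Necessity will come from Proposition 2.

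Suppose that (12) holds with $\mu>\epsilon$. Then $c>0$. Put $\kappa=\mu^2k/c$. This covers $\mu q$, in the kernel reading for part 1 and in the CSI reading for part 2. Let $\xi_n$ and $\theta_n$ be the features and coefficients, and put

$$W_{ij}=\kappa^{\min(i,j)}(\mu X)^{\max(i-j,0)}(\mu Y)^{\max(j-i,0)}.$$

For any $\gamma_0,\dots,\gamma_N\ge0$, the function $\sum_{i,j}\gamma_i\gamma_jW_{ij}$ is valid. Its features, indexed by $(n_1,\dots,n_N)$, are

$$\sum_{i=0}^N\gamma_i\,\theta_{n_{i+1}}\cdots\theta_{n_N}\,\xi_{n_1}\cdots\xi_{n_i}.$$

Indeed, a position contributes $\kappa$ if both sequences use it, $\mu X$ or $\mu Y$ if one does, and $1$ if neither does.

Let $r=\epsilon/\mu<1$. Give each finite non-empty interval $J$ of integers the weight $(1-r)^2r^{|J|-1}$. The intervals containing both $i$ and $j$ have total weight $r^{|i-j|}$. For $i\ge0$, take $\gamma_i=1_J(i)+1_J(i+1)$. The weighted sum of $\gamma_i\gamma_j$ over $J$ is $2(1+r)$ if $i=j$, and $(1+r)^2r^{|i-j|-1}$ otherwise.

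Summing against $W_{ij}$ and dividing by $\mu(1+r)^2$ shows that

$$(1-\kappa)^{-1}\left(\frac2{\mu+\epsilon}+Z\right)$$

is valid. By (12), so are $(1-\kappa)^{-1}(G-\mu^2/c)$ and $(1-\kappa)^{-1}G_E$. Then (1), with $\Lambda=\mu^2/c$, shows that $p$ is valid. This proves part 2.

If (12) holds with $\mu=\epsilon$, then any increase in $\alpha$ makes it hold with some $\mu>\epsilon$. The argument above did not need the transition weights to sum to one, and each value of $p$ is a polynomial in $\alpha$. So $p$ is a pointwise limit of kernels, and hence a kernel.

Conversely, suppose that $p$ is a kernel. Put $\zeta=z/(1-\epsilon z)$, so that

$$F=\frac\alpha2+\beta\zeta,\qquad E=\tau\left(\frac12+\delta\zeta\right),\qquad h=c\left|\frac{\zeta}{1+\epsilon\zeta}\right|^2(\alpha+2\beta\operatorname{Re}\zeta).$$

If $h\ge1$ at some $z\in[-1/\epsilon,0]$, let $-1/\mu$ be the nearest such point to $0$. There $\zeta=-1/(\mu+\epsilon)$, so the first inequality of (12) holds. Proposition 2 and continuity give $E(-1/\mu)\ge0$, which is the second.

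Otherwise $-1/\epsilon\in\Omega$. This point lies on the line $\operatorname{Re}\zeta=-1/(2\epsilon)$, along which $h$ has a constant value $h_0<1$. The whole line therefore corresponds to points of $\Omega$.

Fix $t_1>\max(1/(2\epsilon),\alpha/(2\beta))$, and consider the segment $\zeta=-t+\mathrm iT$ with $1/(2\epsilon)\le t\le t_1$. As $T\to\infty$, the function $h$ tends uniformly on this segment to $c\epsilon^{-2}(\alpha-2\beta t)\le h_0$. For large $T$ the segment thus corresponds to points of $\Omega$. But $\operatorname{Re}F<0$ at its far end, contrary to Proposition 2. This proves part 1.

In part 3 we have $c=1$, and the second inequality of (12) is automatic. The first reads $Q(\mu)\ge1$, where $Q(\mu)=\mu^{-2}(\alpha-2\beta/(\mu+\epsilon))$. Since $\alpha\epsilon-2\beta=(\epsilon-2\delta)(1-\tau)\ge0$, for $\mu\ge\epsilon$ we have

$$\mu^3Q'(\mu)=-2\alpha+\frac{4\beta}{\mu+\epsilon}+\frac{2\beta\mu}{(\mu+\epsilon)^2}\le-2\alpha+\frac{5\beta}{2\epsilon}<0.$$

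So there is a solution $\mu\ge\epsilon$ exactly when $Q(\epsilon)\ge1$, and a solution $\mu>\epsilon$ exactly when $Q(\epsilon)>1$. Finally, $Q(\epsilon)\ge1$ means $\alpha\epsilon-\beta\ge\epsilon^3$, which rearranges to (13). ∎

The hypothesis on $k$ in parts 2 and 3 holds whenever the two symbols evolve independently from a common ancestor under the same stationary substitution process, for equal times.

As $\tau\to0$, the threshold in (13) tends to $\epsilon(1-\epsilon)$. For example, with $\tau=0.01$ and $\epsilon=0.5$, the model is CSI for every $\delta\le0.248$. With $\tau=0.01$ and $\epsilon=0.9$, it is CSI for $\delta<3/35$, and at $\delta=0.1$ it is not a kernel.

## 7 Conclusion

A PHMM does not need independent insertions, or even positive semidefinite gap scores, in order to be CSI. It is enough that the dependent insertions are rare compared with runs of matches of the same lengths. The inequality that expresses this applies to any number of states and is sharp. For one-sided models there is an exact test for a kernel, and the standard three-state model is CSI below an explicit threshold.

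Two questions remain open here. No exact test is given for general PHMMs with several match states. At equality in (13), the distribution is a pointwise limit of CSI functions, but it has not been shown to be a countable mixture.
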